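# How Small Can a Map of Unreliable Landmarks Be?

Claude

*Autonomous unpublished manuscript*

*A robot that navigates by unreliable visual landmarks plans expected shortest paths in a visibility graph, which for $N$ landmarks may have order $N^2$ edges. We ask how far this map can be compressed if an error factor $t$ is tolerated. We assume that lengths and detection probabilities are symmetric and have $O(\log N)$ bits, that detections are independent, and that waiting has a uniform cost no larger than any edge length. With reliable edges, the required space approaches linear as $t$ grows. We show that with unreliable edges the improvement stops at $N^{3/2}$. Up to logarithmic factors, both estimating expected lengths and navigating take $N^2$ bits for every fixed $t<3$, and $N^{3/2}$ bits for every fixed $t>3$. For estimation we determine the whole trade-off for $3+\varepsilon\le t\le\sqrt N$, which is $N^{3/2}/t$ bits up to logarithmic factors.*

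## 1 Introduction

Briggs, Scharstein, and Abbott [8] represent a robot's environment by a graph whose edges carry a length and a probability of detection. For any goal, their planner computes the expected length of the shortest path from every landmark, and the robot uses these numbers to choose among the landmarks it currently sees. The planner keeps the entire graph. Since the probabilities are only estimates, it is natural to accept approximate answers in return for a smaller map.

This paper determines what such a trade can achieve. Its contributions are (1) visibility graphs that no encoding can compress below order $N^{3/2}$ bits at any constant error factor, and (2) an encoding that attains this size, up to logarithmic factors, for every error factor above 3.

### 1.1 Symmetric visibility graphs

If visibility may be one-sided, no substantial compression is possible, even with reliable edges. We therefore let $a$ see $b$ with the same probability with which $b$ sees $a$. We also assume that lengths are symmetric, and that waiting for a new image costs the same everywhere and no more than any move. Section 2 gives the full model.

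Expected lengths in such a graph need not be symmetric. A robot that has many unreliable edges to choose from moves quickly, whereas one that needs a particular edge must wait. Our lower bounds use this effect to imitate directed edges. Our upper bound shows that the imitation cannot be pushed further.

### 1.2 The size of a map

We call the permitted error factor $t$ the *stretch*. The table lists worst-case map sizes in bits. Tildes hide factors polylogarithmic in $N$.

| Stretch | Reliable edges [13] | Unreliable edges: estimation | Unreliable edges: navigation |
|---|---|---|---|
| fixed $t<3$ | $\tilde\Theta(N^2)$ | $\tilde\Theta(N^2)$ | $\tilde\Theta(N^2)$ |
| fixed $t>3$ | $\tilde O(N^{1+1/\lfloor (t+1)/2\rfloor})$ | $\tilde\Theta(N^{3/2})$ | $\tilde\Theta(N^{3/2})$ |
| $\log N\le t\le\sqrt N$ | $\tilde O(N)$ | $\tilde\Theta(N^{3/2}/t)$ | $\Omega((N/t)^{3/2})$, $\tilde O(N^{3/2}/t)$ |

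Thus a robot that tolerates stretch 1000 needs essentially as large a map as one that insists on stretch 3.01.

### 1.3 Related work

The expected shortest path problem of [8] was studied further in [7]. Closely related models include the recoverable Canadian traveller problem of Bar-Noy and Schieber [4], anypath routing [9], and stochastic action sets [6]. With unit lengths, our model is the memoryless "best policy" problem of Akrida *et al.* [2]. Dijkstra-like algorithms are known when waiting is cheap [2, 4], and our decoder is of this kind. These papers compute policies from the full graph. To our knowledge, no subquadratic map of constant stretch was known for this problem, nor any lower bound beyond those inherited from reliable graphs.

For reliable graphs, the closest work is that of Thorup and Zwick [13], who obtain stretch $2j-1$ with $O(jN^{1+1/j})$ words. The classical lower bounds count subgraphs of a graph of large girth [12, 13]. They give $\Omega(N^2)$ bits below stretch 3, and, using points and lines in a finite plane, $\Omega(N^{3/2})$ bits below stretch 5. Gavoille and Gengler [10] prove a quadratic bound for routing below stretch 3. We borrow the counting argument and the finite plane. The new point is that unreliable edges make the same plane hard at every constant stretch.

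Our encoding uses the division into high and low degrees, with a random hitting set, that is familiar from Aingworth *et al.* [1]. It also uses the spanners of Althöfer *et al.* [3]. The main new difficulty is that an optimal strategy has no single path that could be stored. Har-Peled and Lusardi [11] study spanners with unreliable edges, but their edges fail once and are not sampled again.

### 1.4 Outline of the paper

Section 2 defines the problem and rewrites the equations for the expected lengths. Section 3 describes the hard graphs, and Section 4 describes the small maps. The two theorems are proved in Appendices A and B.

## 2 Planning from a compressed map

### 2.1 The scenario

A *symmetric visibility graph* is a connected undirected graph on a set $V$ of $N$ landmarks. Each edge $hx$ has a probability $p_{hx}=p_{xh}\in(0,1]$ and a length $l_{hx}=l_{xh}\ge1$. These are fractions with numerator and denominator at most $N^C$, for a fixed $C\ge2$.

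At landmark $h$ the robot takes a *look*. Each neighbor $x$ is visible with probability $p_{hx}$, independently of other neighbors and other looks. The robot knows its position and learns the identity and distance of each visible landmark. It then moves to one of them at cost $l_{hx}$, or stays at cost 1. Let $E_{sg}$ be the least expected cost of getting from $s$ to $g$.

A *scheme* encodes each such graph as a bit string, its *map*. We consider two tasks.

- The scheme *estimates* with stretch $t$ if, from the map and any $s,g$, it computes a number in $[E_{sg},\,tE_{sg}]$.
- The scheme *navigates* with stretch $t$ if a robot that starts at any $s$, knowing only the map and the goal $g$, arrives at expected cost at most $tE_{sg}$.

During a trip the robot may randomize and may use unlimited computation and working memory. Throughout, $N$ is sufficiently large, and hidden constants may depend on $C$ and $\varepsilon$.

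### 2.2 Deriving the drift equation

It is convenient to allow a nonempty set $Z$ of goals. Let $E_h$ be the least expected cost of reaching $Z$ from $h$. For $h\notin Z$, the optimality equation [5, 8] reads
$$E_h=\mathbb E\,\min\Big(1+E_h,\ \min_{x\text{ visible}}(l_{hx}+E_x)\Big).$$
Put $c_{hx}=l_{hx}-1$. For $\Phi:V\to[0,\infty]$ and a level $y$, call $y-c_{hx}-\Phi_x$ the *gain* of $x$, and define the *drift*
$$\Gamma_h(y;\Phi)=\mathbb E\max_{x\text{ visible}}(y-c_{hx}-\Phi_x)^+ ,$$
where an empty maximum is 0. The optimality equation becomes
$$\Gamma_h(E_h;E)=1. \tag{1}$$
The drift is nondecreasing and 1-Lipschitz in $y$. It is nonincreasing in $\Phi$, and it involves only entries $\Phi_x<y$. If $v_h(S)$ denotes the probability that some landmark of $S$ is visible from $h$, then
$$\Gamma_h(y;\Phi)=\int_0^\infty v_h\big(\{x:c_{hx}+\Phi_x<y-u\}\big)\,du. \tag{2}$$

The robot does not need $E$ itself. Suppose that $\Phi$ is finite, vanishes on $Z$, and satisfies
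$$\Gamma_h(\Phi_h;\Phi)\ge1\qquad(h\notin Z). \tag{3}$$
Let the robot choose the option that minimizes the cost of the step plus the next value of $\Phi$. The expectation of this sum is $\Phi_h+1-\Gamma_h(\Phi_h;\Phi)\le\Phi_h$. Summing over steps shows that the robot reaches $Z$ from $s$ at expected cost at most $\Phi_s$. So any $\Phi\le tE$ satisfying (3) solves both tasks with stretch $t$.

Finally, waiting for one particular edge and crossing it costs $d_{hx}=c_{hx}+1/p_{hx}\ge1$ in expectation. Let $d(\cdot,\cdot)$ be the shortest-path metric for these weights. Then $E_{sg}\le d(s,g)\le W$, where $W=N^{C+2}$.

## 3 Visibility graphs that resist compression

### 3.1 One-way passages from two-way edges

Fix an integer $k$. A *porch* $D_b$ of a landmark $b$ is a set of $k$ new landmarks, each joined to $b$ with probability 1. An *arc* $a\Rightarrow b$ joins $a$ to every landmark of $D_b$ with probability $1/k$. All these edges have length 1, and all arcs into $b$ share one porch.

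A look from $a$ shows part of the porch with probability at least $1-1/e$. Following the arc to $b$ therefore costs less than 3 in expectation. A robot on the porch, however, sees $a$ only once in $k$ looks on average.

### 3.2 Points and lines

An arc is not truly directed. A robot on a porch may go backwards along *any* arc that enters it, and if many of these lead toward the goal, it soon sees one. We prevent this by letting arcs run from the points of a finite plane to its lines. Two lines share at most one point, so the porch of a wrong line offers at most one useful edge.

**Theorem 1** *Let $1\le t\le\sqrt N$, and consider a scheme for symmetric visibility graphs with $N$ landmarks.*

*(a) If it estimates with stretch $t$, some map has $\Omega(N^{3/2}/t)$ bits.*

*(b) If it navigates with stretch $t$, some map has $\Omega((N/t)^{3/2})$ bits.*

*(c) If it performs either task with stretch $t=3-\varepsilon$, for fixed $\varepsilon>0$, some map has $\Omega(N^2)$ bits.*

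*Parts (a) and (b) hold even when all lengths are 1.*

The estimation half of (c) is classical [13]. The proof is in Appendix A.

### 3.3 The role of the waiting cost

The bounds would be different if waiting costs could vary. Take any connected bipartite graph with sides $A$ and $B$ of size $n$. Give every edge length 1 and probability $p=1/(3tn)$, and let waiting cost $p$ in $A$ and 1 in $B$.

If $a\in A$ and $b\in B$ are adjacent, then $E_{ab}<2$. Otherwise the robot has to leave some landmark of $B$, so $E_{ab}\ge1/(np)=3t$. Estimates of stretch $t$ thus reveal the graph, and $\Omega(N^2)$ bits are needed at every constant stretch. The upper bound below therefore depends on the uniform waiting cost as well as on symmetry.

## 4 Building a small map

### 4.1 Storing looks instead of edges

Our map has a part shared by all goals and a short list for each goal. Fix a constant $\eta\le1/4$ with $1/\eta$ an integer.

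The shared part consists of records. A *record* at $h$ is a pair $(R,M)$, where $R$ is a set of neighbors of $h$ and $M\ge1$ is polynomially bounded in $N$. It will be stored as a history of roughly $M\log N$ simulated looks. Its *weight* is $1+\sum_{x\in R}\min(1,Mp_{hx})$. A record lets us approximate the restricted drift
$$\Gamma_h^{R,M}(y;\Phi)=\mathbb E\min\Big(\eta M,\ \max_{x\in R\text{ visible}}(y-c_{hx}-\Phi_x)^+\Big).$$
The list for a goal set $Z$ gives the values of $\Phi$ on a set $A_Z$ of *anchors*.

**Lemma 1** *Suppose we are given at most $N^3$ records of total weight $\omega$, and at most $N$ goal sets $Z$, each with an anchor set $A_Z$. For each $Z$ there is a vector $\Phi:V\to\eta\mathbb Z_{\ge0}\cup\{\infty\}$, zero on $Z$, such that for all $h\notin Z$ and all $y$:*

*(a) if $\Phi_h<\infty$, then $\Gamma_h(\Phi_h;\Phi)\ge1$;*

*(b) if $h\in A_Z$ and $\Gamma_h(y;\Phi)\ge1$, then $\Phi_h\le y+\eta$;*

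*(c) if $(R,M)$ is a record at $h$ and $\Gamma_h^{R,M}(y;\Phi)\ge1+4\eta$, then $\Phi_h\le y$.*

*Each $\Phi$ can be computed from $Z$, the list of pairs $(h,\Phi_h)$ for $h\in A_Z$, and one shared string of $O(\omega\log^2N)$ bits.*

### 4.2 Relaying through anchors

Records are too expensive at a landmark that sees a great deal. Here symmetry helps: such a landmark is also seen from many places, so a few of these landmarks can stand in for the rest.

Fix a number $\tau\ge1$, a constant $K\ge1$, and a set of $O(\log N)$ *scales* $L\ge1$. Let
$$w^L_{hx}=\min(1,\tau Lp_{hx})$$
if $hx$ is an edge of length at most $L$, and $w^L_{hx}=0$ otherwise. Write $w^L(h,S)=\sum_{x\in S}w^L_{hx}$. Call $h$ *$L$-heavy* if $w^L(h,V)\ge\sqrt N$.

If $w^L(h,S)\ge K$, then the probabilities of the edges from $h$ to $S$ sum to at least $K/(\tau L)$. Hence
$$v_h(S)\ \ge\ 1-e^{-K/(\tau L)}\ \ge\ \frac1{1+\tau L/K}. \tag{4}$$

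**Lemma 2** *Suppose we are given at most $N$ goal sets $Z$, each with real keys $\kappa_h$ for $h\notin Z$. There exist*

- *for each $L$-heavy $h$, a set $F_h^L$ of neighbors joined to $h$ by edges of length at most $L$, with $w^L(h,F_h^L)=O(\log N)$, and*
- *for each $Z$, a set $A_Z$ of $O(\sqrt N\log N)$ anchors,*

*with the following property. If $h\notin Z\cup A_Z$ is $L$-heavy, then some $S\subseteq F_h^L\cap A_Z$ has $w^L(h,S)\ge K$, and every $x\in S$ satisfies*
$$w^L\big(x,\{h'\in A_Z\setminus Z:\kappa_{h'}\le\kappa_h\}\big)\ge K .$$

In other words, two steps take a heavy landmark to an anchor that is at least as good as itself. For $\tau=1$ and large $K$, this detour costs about $2L$, and it is needed only to replace a step that makes progress of about $L$ or more. This is the source of the stretch 3.

**Theorem 2** *Fix $\varepsilon>0$. For $3+\varepsilon\le t\le\sqrt N$, there is a scheme for symmetric visibility graphs that both estimates and navigates with stretch $t$, using maps of $\tilde O(N^{3/2}/t)$ bits. For $t=3+\varepsilon$, the maps have $O(N^{3/2}\log^2N)$ bits.*

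The two lemmas and the theorem are proved in Appendix B.

## 5 Conclusion

For symmetric visibility graphs with uniform, cheap waiting, we have determined the size of the smallest map, up to logarithmic factors, at every fixed stretch other than 3. For estimation, the bounds remain tight as the stretch grows to $\sqrt N$.

Some questions remain open. We do not settle stretch exactly 3. For navigation alone at growing stretch, our bounds differ by a factor of about $\sqrt t$. Our decoder sweeps through the whole map for each new goal, whereas the oracles of [13] answer in constant time at fixed stretch. Finally, the hard graphs are combinatorial, and the geometry of a particular building may allow smaller maps.

## Appendix A: Proof of Theorem 1

In each construction we pad the graph to $N$ landmarks with unused ones. We also include a *hub*, joined to every other landmark by an edge of length 1 and probability $1/(kN)$. This makes the graph connected. A look from the hub shows some landmark with probability at most $1/k$.

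We use the following observation.

(∗) *Let $Y$ contain $g$. If the edges from each landmark outside $Y$ into $Y$ have total probability at most $1/k$, then $E_{hg}\ge k$ for all $h\notin Y$.*

Indeed, entering $Y$ takes at least $k$ looks in expectation, and each is followed by a step of cost at least 1.

**Part (a).** Let $k=\lceil3t\rceil$, and choose a prime $q$ between $\sqrt N/4$ and $\sqrt N/2$. The landmarks are the $q^2$ points of the affine plane over $\mathbb F_q$, and $m=\lfloor q^2/k\rfloor$ of its lines, each line with a porch. With the hub, this makes at most $3q^2+1\le N$ landmarks. For each chosen line $g$ and each point $a\in g$, pick a bit $z_{ag}$, and add the arc $a\Rightarrow g$ if $z_{ag}=1$.

Fix $g$, and let $Y$ consist of $g$, its porch, and the points with $z_{ag}=1$. Outside $Y$, only the hub and the porches of other lines have edges into $Y$. A landmark on such a porch has at most one, because two lines share at most one point. So (∗) applies.

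The estimate for $(a,g)$ is therefore less than $3t\le k$ if $z_{ag}=1$, and at least $k$ if $z_{ag}=0$. The map determines all $mq=\Omega(N^{3/2}/t)$ bits $z_{ag}$.

**Part (b).** Let $k=\lceil12t\rceil$. Choose a prime $q=\Theta(\sqrt{N/k})$ with $q^2(3k+4)+1\le N$, and use $q^2$ lines, each with a porch. Give every point $a$ two further landmarks $a^0,a^1$, with porches and with arcs $a\Rightarrow a^0$ and $a\Rightarrow a^1$. For each chosen line $g$ and each $a\in g$, pick a bit $z_{ag}$ and add the arc $a^{z_{ag}}\Rightarrow g$. Then $E_{ag}<6$ for $a\in g$.

Let $Y$ consist of $g$ and its porch, together with $a$, $a^{z_{ag}}$, and the porch of $a^{z_{ag}}$ for all $a\in g$. Apart from the hub, two kinds of outside landmarks have edges into $Y$: those on the porch of $a^{1-z_{ag}}$ for some $a\in g$, and those on the porch of another line. Each has at most one such edge, of probability $1/k$. So (∗) applies.

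Start the robot at $a\in g$ with goal $g$. The edges at $a$ do not depend on $z$, so the map determines the distribution of the first move away from $a$. Unless this move enters the porch of $a^{z_{ag}}$, it leaves $Y$ and costs at least $k$ more in expectation. The total expected cost is less than $6t\le k/2$, so the correct porch is entered with probability greater than $1/2$. The map therefore determines all $q^3=\Omega((N/t)^{3/2})$ bits $z_{ag}$.

**Part (c).** Let $\lambda=\lceil18/\varepsilon\rceil$, $r=\lceil12/\varepsilon\rceil$, and $k=18\lambda^2$. Take $n=\Theta(N)$ starts and $n$ goals. Each start $a$ has arcs to its own landmarks $a^1,\dots,a^r$. For each start $a$ and goal $g$, pick $z_{ag}\in\{1,\dots,r\}$, and join $a^{z_{ag}}$ to $g$ by a *long* edge of length $\lambda$ and probability 1.

Call a move *rare* if it uses an edge of the hub or goes from a porch to a start. Any look offers a rare move with probability at most $2/k$.

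Suppose the robot is at the hub, or at $a^i$ or on its porch with $i\ne z_{ag}$. The long edges form a bipartite graph, so it cannot reach $g$ without a rare move or three long edges. With probability at least $1-6\lambda/k$, its first $3\lambda$ looks offer no rare move, and it then pays at least $3\lambda$. Its expected cost is thus at least $3\lambda(1-6\lambda/k)=3\lambda-1$.

Since $(3-\varepsilon)\lambda<3\lambda-1$, the estimates for the pairs $(a^i,g)$ reveal $z$. This proves the bound for estimation.

For navigation, let $\beta$ be the probability that the first move from $a$ enters the correct porch. As $E_{ag}<\lambda+3$, we have
$$3\lambda(1-\beta)\le(3-\varepsilon)(\lambda+3)\le3\lambda-\varepsilon\lambda/2,$$
so $\beta\ge\varepsilon/6$. A given map therefore leaves at most $6/\varepsilon\le r/2$ possibilities for each $z_{ag}$. It serves at most $(r/2)^{n^2}$ of the $r^{n^2}$ graphs, and at least $2^{n^2}$ different maps are needed. □

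## Appendix B: Proof of Theorem 2

### B.1 Proof of Lemma 1

*Storing a record.* We may round $M$ up to an integer, which at most doubles the weight. Let $m=\lceil100M\eta^{-1}\ln N\rceil$. Store $M$, and store exactly the edges to $R$ with $p_{hx}\ge1/m$. For the other edges to $R$, simulate $m$ independent looks, and store every sighting with its look number and edge length. The expected number of entries is $O(\log N)$ times the weight, and each entry has $O(\log N)$ bits.

Given a set $S$, score a simulated look as 1 if it shows a landmark of $S$. Otherwise score it as the probability that some exactly stored edge to $S$ is visible. The scores are independent, lie in $[0,1]$, and have mean $v=v_h(S\cap R)$. Let $\hat v$ be their average, and let $\alpha=\eta v/2+1/(2M)$. Bernstein's inequality gives
$$\Pr[\,|\hat v-v|>\alpha\,]\le2\exp\Big(-\frac{m\alpha^2}{2v+2\alpha/3}\Big)\le2\exp\Big(-\frac{m\alpha\eta}{5}\Big)\le2N^{-10}.$$
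Define $\tilde v(S)=(\hat v-1/(2M))^+/(1+\eta/2)$. For each fixed $S$, with probability at least $1-2N^{-10}$,
$$(1-\eta)\,v_h(S\cap R)-1/M\ \le\ \tilde v(S)\ \le\ v_h(S). \tag{5}$$
Let $\tilde\Gamma_h$ be the largest value, over the records at $h$, of the integral (2) with $\tilde v$ in place of $v_h$. It is 0 if $h$ has no record. It can be computed from the stored data.

*The sweep.* Fix $Z$. Start with $\Phi=0$ on $Z$ and $\Phi=\infty$ elsewhere. For $y=\eta,2\eta,\dots$, set $\Phi_h=y$ for every unassigned $h$ that passes its test. The test is $\Gamma_h(y;\Phi)\ge1$ for anchors, and $\tilde\Gamma_h(y;\Phi)\ge1$ for other landmarks.

A test at level $y$ involves only entries below $y$. Hence $\Phi_h$ is the first level at which $h$ passes with respect to the final $\Phi$. The decoder can repeat the sweep, reading the anchors' values from the list.

*Accuracy.* The sets queried during the sweep are random, so (5) needs justification. For $h\notin Z\cup A_Z$, let $\Phi'$ be the result of a sweep in which $h$ never passes. It is independent of the looks stored at $h$, and it agrees with the real sweep below level $\Phi_h$.

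Consequently, every set queried by $h$ at a level $y\le\Phi_h$ is one of the at most $N$ sets $\{x:c_{hx}+\Phi'_x<y'\}$, $y'\in\mathbb R$. By a union bound, (5) holds for all these sets, all records, and all $Z$ with probability at least $1-2N^{-5}$. By Markov's inequality, we can fix an outcome in which this is so and the shared string has $O(\omega\log^2N)$ bits.

Property (a) now follows from the upper bound in (5), and (b) follows from the test for anchors. For an anchor, (c) follows from (b) applied at $y-\eta$.

For any other $h$, suppose that the hypothesis of (c) holds but $\Phi_h>y$. Let $y'$ be the largest multiple of $\eta$ not exceeding $y$. Then $\Gamma_h^{R,M}(y';\Phi)\ge1+3\eta$. Integrating the lower bound in (5) over $0\le u\le\eta M$ gives
$$\tilde\Gamma_h(y';\Phi)\ge(1-\eta)(1+3\eta)-\eta\ge1 .$$
So $h$ passes at level $y'<\Phi_h$, a contradiction. □

### B.2 Proof of Lemma 2

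For each $L$-heavy $h$, fix a set $T_h^L$ of neighbors of positive weight with $\sqrt N\le w^L(h,T_h^L)<\sqrt N+1$.

Fix $Z$ and $L$. Process the $L$-heavy landmarks outside $Z$ in order of increasing key, building a set $H$. Call $x$ *saturated* if currently $w^L(x,H)\ge K$. Add $h$ to $H$ if the unsaturated members of $T_h^L$ carry weight at least $\sqrt N/2$.

Because $w^L_{xh}=w^L_{hx}\le1$, each addition increases
$$\sum_{x\in V}\min\big(K+1,\,w^L(x,H)\big)$$
by at least $\sqrt N/2$. Hence $|H|\le2(K+1)\sqrt N$. If $h$ is not added, the set $S_0$ of members of $T_h^L$ that are saturated at that moment has weight greater than $\sqrt N/2$.

Now choose a set $P$ by taking each landmark independently with probability $C'\ln N/\sqrt N$, for a large constant $C'$. There are $O(N^2\log N)$ triples $(Z,L,h)$. Chernoff bounds show that, with positive probability, the following all hold:
$$|P|=O(\sqrt N\log N),\qquad w^L(h,T_h^L\cap P)=O(\log N),\qquad w^L(h,S_0\cap P)\ge K.$$
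Take $F_h^L=T_h^L\cap P$ and $S=S_0\cap P$. Let $A_Z$ be the union of $P$ and the sets $H$ built for $Z$ at all scales. □

### B.3 The first landmark to fail

In both constructions below, we prove $\Phi\le\theta E$ for a suitable $\theta\ge2$. Lemma 1(a) then gives (3), and each anchor value takes $O(\log N)$ bits.

By (1), $\Gamma_h(\theta E_h;\theta E)\ge\theta$ for $h\notin Z$. Define the key $\kappa_h$ as the least solution of
$$\Gamma_h(\kappa_h;\theta E)=1 .$$
The Lipschitz property gives $\kappa_h\le\theta E_h-1$. We take the anchors from Lemma 2 with these keys, specify the records, and take $\Phi$ from Lemma 1.

Suppose that $\Phi\le\theta E$ fails. Choose $h$ with $\Phi_h>\theta E_h$ and $E_h$ minimal, and put $y=\theta E_h$. Then three facts hold.

**(F1)** $\Phi_x\le\theta E_x$ whenever $E_x<E_h$.

**(F2)** Every record at $h$ has $\Gamma_h^{R,M}(y;\Phi)<1+4\eta$.

**(F3)** If $h$ is $L$-heavy, there is a set $S\subseteq F_h^L$ with $w^L(h,S)\ge K$ such that
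$$\Phi_x\le\kappa_h+L+\tau L/K+2\eta\qquad(x\in S).$$

Fact (F1) is minimality, and (F2) is Lemma 1(c).

For (F3), note that by (F1), replacing $\theta E$ with $\Phi$ cannot decrease any drift at a level up to $y$. By Lemma 1(b), every anchor $h'\notin Z$ with $\kappa_{h'}\le\kappa_h$ therefore has $\Phi_{h'}\le\kappa_h+\eta$. In particular, $h$ is not an anchor, and Lemma 2 supplies a set $S$.

Let $x\in S\setminus Z$. By (4), $x$ sees such an anchor $h'$, over an edge of length at most $L$, with probability at least $1/(1+\tau L/K)$. At level $\kappa_h+\eta+L+\tau L/K$, the gain of $h'$ is at least $1+\tau L/K$. The drift at $x$ is thus at least 1, and Lemma 1(b) gives the bound. For $x\in Z$ the bound is trivial.

### B.4 Stretch $3+\varepsilon$

We may assume that $1/\varepsilon$ is an integer. Set
$$\theta=3+\varepsilon,\qquad\eta=\varepsilon/20,\qquad K=\eta^{-2},\qquad\tau=1 .$$
The goal sets are the singletons. The scales are the powers of $1+\eta$, from 1 up to the first that is at least $N^C$.

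*Records.* If $h$ is heavy at no scale, it has fewer than $\sqrt N$ edges, since each has weight 1 at the top scale. Give it one record containing all its neighbors, with $M=\theta W/\eta$.

Otherwise let $L$ be the least scale at which $h$ is heavy. Call a neighbor $x$ *near* if $l_{hx}\le L/(1+\eta)$. Give $h$ one record, where $R$ consists of the near neighbors and $F_h^L$, and $M=12L/\eta^2$. Either $L=1$ and there are no near neighbors, or $h$ is not heavy at scale $L/(1+\eta)$. In both cases the record has weight $O(\sqrt N)$.

The shared string and the $N$ anchor lists thus take $O(N^{3/2}\log^2N)$ bits.

*Stretch.* Let $h$ and $y$ be as in B.3. If $h$ is heavy at no scale, its restricted drift equals $\Gamma_h(y;\Phi)\ge\theta$, contradicting (F2). Otherwise let $L$ and $(R,M)$ be as above, and put $U=\eta M=12L/\eta$ and $\sigma=y-\kappa_h$. For a single look from $h$, with maxima over visible landmarks, define
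$$G=\max_x(E_h-c_{hx}-E_x)^+,\qquad G_1=\max_x(\kappa_h-c_{hx}-\theta E_x)^+,$$
$$G_2=\min\Big(U,\ \max_{x\in R}(y-c_{hx}-\Phi_x)^+\Big).$$
Then $\mathbb EG=\mathbb EG_1=1$, and $\mathbb EG_2<1+4\eta$ by (F2). Let $B$ be the event that the look shows a member of the set $S$ in (F3). On $B$ we have
$$G_2\ge\min(U,f),\qquad\text{where } f=\sigma+1-(2+3\eta)L. \tag{6}$$

First suppose that $\sigma\ge(2+10\eta)L$. Then $\min(U,f)\ge1+7\eta L$, and (4) gives
$$\mathbb EG_2\ge\frac{1+7\eta L}{1+\eta L}\ge1+4\eta,$$
a contradiction.

Hence $\sigma<(2+10\eta)L\le3L$, and so $f\le U$. Let $I$ be the indicator of the event that $B$ fails and $L<1/\eta$. By (4), $\mathbb EI\le\eta$. We claim that for every outcome of the look,
$$G_1+G_2\ \ge\ (\theta-\eta)G-1-6\eta-2I. \tag{7}$$
This is clear if $G=0$. Otherwise let $x$ attain $G$, so that $E_x<E_h$ and
$$y-c_{hx}-\theta E_x=\theta G+(\theta-1)c_{hx}.$$
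In particular, $G_1\ge\theta G+(\theta-1)c_{hx}-\sigma$. There are three cases.

1. If $\theta G>U$, then $\eta G>3L>\sigma$, and so $G_1\ge(\theta-\eta)G$.

2. If $\theta G\le U$ and $x$ is near, then $G_2\ge\theta G$ by (F1).

3. If $x$ is not near, then $c_{hx}\ge(1-\eta)L-1$, and so
$$G_1\ge\theta G+(2+17\eta)L-2-\varepsilon-\sigma .$$
On $B$, adding (6) gives $G_1+G_2\ge\theta G+14\eta L-1-\varepsilon\ge\theta G-1-6\eta$. Off $B$, the bound on $\sigma$ gives $G_1\ge\theta G+7\eta L-3$. This is at least $\theta G$ if $L\ge1/\eta$, and otherwise $I=1$.

This proves (7). Taking expectations yields $\mathbb EG_2\ge1+\varepsilon-9\eta=1+11\eta$, again a contradiction. Hence $\Phi\le(3+\varepsilon)E$.

### B.5 Large stretch

Fix an integer $\tau\in[1,N]$. Every undirected graph with positive edge weights has a subgraph with $O(N)$ edges that lengthens distances by at most a factor $O(\log N)$ [3]. Store such a *spanner* for the weights $d_{hx}$, and let $d'$ be its metric. Choose an integer $J=O(\log N)$ with $d'\le Jd$ and $2^J\ge4W$. We construct a map of stretch $44J\tau$ with $\tilde O(N+N^{3/2}/\tau)$ bits.

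*Fewer goals.* For a goal $g$, let $I_g$ consist of $\tau$ landmarks $x$ with the smallest values $E_{xg}$. We claim that
$$d(x,g)\le\tau E_{xg}\qquad(x\in I_g). \tag{8}$$
For $x\in I_g\setminus\{g\}$, equation (1) implies
$$\sum_{x'}p_{xx'}(E_{xg}-c_{xx'}-E_{x'g})^+\ge1 .$$
Only landmarks $x'\in I_g$ contribute, so some term is at least $1/\tau$. For that $x'$ we have $d_{xx'}\le\tau(E_{xg}-E_{x'g})$, and (8) follows by induction.

Random sampling gives a set of $O((N/\tau)\log N)$ landmarks that meets every $I_g$. Let $\pi(g)$ be a member of this set in $I_g$. Let $\rho(g)$ be the least number in $\{0,1,2,4,\dots\}$ that is at least $d'(\pi(g),g)$. Store both, and define
$$Z(g)=\{x:d'(x,\pi(g))\le\rho(g)\}.$$
There are only $\tilde O(N/\tau)$ distinct sets $Z(g)$, and at most $N$. These are our goal sets.

Set $\theta=40J\tau$, and suppose for now that $\Phi\le\theta E$ for each goal set. The robot can either follow the spanner from $s$ to $g$, or follow $\Phi$ to $Z(g)$ and then use the spanner. It selects the option with the smaller of the two bounds
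$$d'(s,g),\qquad\Phi_s+2\rho(g),$$
and reports that bound as its estimate.

If $s\in I_g$, the first bound is at most $J\tau E_{sg}$ by (8). Otherwise $E_{\pi(g)g}\le E_{sg}$, so (8) gives $\rho(g)\le2J\tau E_{sg}$. Since $g\in Z(g)$, the second bound is then at most $44J\tau E_{sg}$.

*Records.* Take $\eta=1/4$, $K=1$, and the scales $2,4,\dots,2^J$. Each landmark $h$ receives the following records:

1. $(F_h^L,\,16\tau L)$ for each scale at which $h$ is heavy;
2. $(\{x:l_{hx}\le L,\ \tau Lp_{hx}<1\},\,8JL)$ for each other scale;
3. $(\{x\},\,8/p_{hx})$ for each spanner edge $hx$.

Their weights are $O(\log N)$, at most $1+8J\sqrt N/\tau$, and 2, respectively. The shared string and the anchor lists thus take $\tilde O(N+N^{3/2}/\tau)$ bits.

For a spanner edge $uu'$ with $\Phi_{u'}<\infty$, the third kind of record has restricted drift 2 at level $\Phi_{u'}+c_{uu'}+2/p_{uu'}$. Applying Lemma 1(c) along spanner paths gives
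$$\Phi_u\le\Phi_x+2d'(u,x)\qquad\text{for all }u,x. \tag{9}$$

*Stretch.* Let $h$ and $y$ be as in B.3, and define $G$ as in B.4. Looks with $G>1/2$ contribute at least $1/2$ to $\mathbb EG=1$.

For such a look, let $x$ attain $G$, and put $\delta=E_h-E_x=G+c_{hx}>l_{hx}/2$. Assign to the look the scale $L$ with $2\delta\le L<4\delta$. Then $l_{hx}\le L$ and $G\le L/2$. One of the $J$ scales contributes at least $1/(2J)$ to $\mathbb EG$, and so it occurs with probability at least $1/(JL)$. For this $L$, the set
$$T=\{x:l_{hx}\le L,\ E_h-E_x>L/4\}$$
satisfies
$$v_h(T)\ge\frac1{JL},\qquad y-c_{hx}-\theta E_x\ge(10J\tau-1)L\quad(x\in T). \tag{10}$$
Again there are three cases.

1. Suppose that $h$ is $L$-heavy. By (10), $\kappa_h\le y-(10J\tau-1-J)L$. Every $x$ in the set $S$ of (F3) then has
$$y-c_{hx}-\Phi_x\ge(10J\tau-J-3-\tau)L\ge4\tau L .$$
By (4), $v_h(S)\ge1/(2\tau L)$. The first kind of record thus has restricted drift at least 2, contradicting (F2).

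2. Suppose that $h$ is not $L$-heavy and that $\tau Lp_{hx}<1$ for all $x\in T$. Then $T$ lies in the second kind of record. By (F1) and (10), its members have gain at least $2JL$. The restricted drift is at least 2, contradicting (F2).

3. Suppose that some $x\in T$ has $\tau Lp_{hx}\ge1$. Then $d_{hx}\le2\tau L$. By (9) and (F1),
$$\Phi_h\le\theta E_x+4J\tau L\le y-10J\tau L+4J\tau L<y,$$
contradicting the choice of $h$.

Hence $\Phi\le\theta E$, as required.

To finish the proof of Theorem 2, use this construction with $\tau=\lfloor t/(44J)\rfloor$ if $t\ge44J$, and the construction of B.4 otherwise. Since $t\le\sqrt N$, the map has $\tilde O(N^{3/2}/t)$ bits in either case. □
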